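# From Rare Classes to a Narrow Cone: Why Row Normalization Can Lose to Gradient Descent and Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** On isotropic Gaussian clouds, row-normalized gradient descent is known to have higher population accuracy than Muon when every class has many examples. We ask what happens when some classes have only a few. For a family of long-tailed count profiles, we identify the classifier that row normalization selects, with or without momentum. The rows of the rare classes collapse into a cone whose axis points away from the frequent classes. As a result, row normalization has exponentially larger population error than plain gradient descent. Relative to the best learnable linear classifier, the two error exponents are $\tau^2$ and $2\tau^2/(1+\tau^2)$, where $\tau\in(0,1)$ measures the balance of the classes. The advantage over Muon also disappears, at a sharp threshold in $\tau$ when there are at most as many classes as dimensions, and in two settings it strictly reverses. Margin maximization does not predict these effects: the row-norm maximum-margin set can contain a classifier with the optimal exponent, which the optimizer does not select.

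## 1 Introduction

A row-normalized optimizer gives every class an update of the same length. Kim, Song and Yun (2026) found a statistical reason to do this. On high-dimensional Gaussian clouds, every row-norm maximum-margin classifier has its rows aligned with the class means, whereas Adam and Muon distort those directions. Row normalization therefore has exponentially smaller population error.

Their isotropic theorem assumes that the smallest class size tends to infinity. Row normalization looks most attractive when this fails, since it gives a class with one example the same step as a class with a million. Their theory also does not compare it with ordinary gradient descent (GD). We therefore ask: *when some classes are rare, does row normalization keep its advantage, and is it better than not normalizing at all?*

For the count profiles studied here, it is strictly worse than GD, and it can be strictly worse than Muon. Rare classes are easier to fit than frequent ones, so their rows have norm to spare. The maximum-margin problem does not determine how this spare norm is used. We prove that the optimizer spends all of it on one shared direction, which adds test noise and carries no signal.

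### 1.1 Our Contributions

- **The selected classifier.** We determine the asymptotic geometry of discrete-time row-normalized descent in a regime where the maximum-margin set is large. Any two rare-class rows have cosine $1-\tau^2$, although their class means are nearly orthogonal (Proposition 3.2).
- **An exponential separation from GD.** We compute both error exponents and show that GD wins (Theorem 3.1 and Corollary 3.3). Normalizing the rows once, after GD has finished, attains the optimal exponent (Proposition 3.4).
- **Reversal against Muon under isotropy.** We locate the imbalance at which the advantage over Muon is lost, exactly so when $\lim k/d\le1$. We also prove two strict reversals (Theorem 4.1).

### 1.2 Related Work

**Statistical comparisons involving row normalization.** We take the data model, the error exponent and the averaging argument at the start of Lemma C.1 from Kim et al. (2026). Their reversal against Adam uses anisotropic covariances aligned with the coordinate axes. Braun, Hashimoto and Imaizumi (2026b) study binary classification of matrix inputs. They show that row normalization can help or hurt, relative to GD and spectral descent, depending on how the signal aligns with anisotropic noise. In both papers the row-norm margin problem determines the relevant geometry. Here all covariances are isotropic, and the outcome depends on which margin maximizer is chosen.

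**Selection among maximum-margin solutions.** Margin maximization by gradient and steepest descent was established by Soudry et al. (2018), Gunasekar et al. (2018) and Fan et al. (2025). Braun et al. (2026a) analyze the direction selected by spectral descent in their matrix model. Lexicographic refinements of the margin describe limits of regularization paths (Rosset et al., 2004; Nacson et al., 2019; Abernethy et al., 2024). Our stagewise construction in Appendix C adapts the progressive-filling procedure from that literature.

**Class imbalance and embedding degeneration.** Kunstner et al. (2024), Vasudeva et al. (2025) and Lezane et al. (2026) explain why normalized methods learn rare classes faster. Our results concern where training ends. Cones of output embeddings were reported by Gao et al. (2019) and linked to a common shift by Biś et al. (2021). Stollenwerk and Stollenwerk (2025) attribute that shift to Adam's second moment, and Kar (2026) studies a further bias of adaptive methods against rare tokens. A shift of all rows leaves predictions unchanged. The shift found here spares the most frequent classes, and we compute its effect on test error.

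## 2 Preliminaries

**Notation.** A classifier $W\in\mathbb R^{k\times d}$ has rows $w_i$, and $\|W\|_{\rm row}=\max_i\|w_i\|$. A *contraction* is a matrix of operator norm at most one. A training example $x$ has label $y(x)$. A *constraint* is a pair $(x,c)$ with $c\ne y(x)$. It *touches* rows $y(x)$ and $c$, and its margin is
$$\operatorname{mar}_{x,c}(W)=\langle w_{y(x)}-w_c,x\rangle .$$

**Data model.**

**Assumption 2.1 (Isotropic Gaussian clouds).** Fix $r,r_{\rm te}>0$. Class $i$ has examples $x_{i,s}=\mu_i+rz_{i,s}$ for $s\le n_i$. A test input is $\mu_Y+r_{\rm te}z$, where $\mathbb P(Y=i)=\pi_i$. The vectors $\mu_i,z_{i,s},z$ are independent $\mathcal N(0,I_d/d)$ and independent of $Y$.

Let $m_i$ be the empirical mean of class $i$, and let $N=\sum_in_i$. We call this training set *raw*. The *averaged* training set replaces each $x_{i,s}$ by $m_i$. Results hold for both unless stated otherwise.

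**Assumption 2.2 (Long-tailed scaling).** The counts satisfy $n_1\ge\dots\ge n_{k-1}=n_k=n$, with $n$ fixed. Classes with $n_i=n$ form the *tail*, and the other $H$ classes form the *head*. As $d\to\infty$,
$$k/d\to\alpha\in[0,\infty),\qquad H\log N=o(d),\qquad \log(1/\min_i\pi_i)=o(d).$$
There is $n_+\in(n,\infty]$ such that $n_i\to n_+$ for every fixed $i$.

For example, one may take the Zipf profile $n_i=\max\{1,\lfloor D/i\rfloor\}$ with $D\le k$, $D\to\infty$ and $D\log d=o(d)$. A *step profile* is one in which all head classes have the same count. That count may be as small as $n+1$.

Define
$$h_i=\sqrt{1+r^2/n_i},\qquad h=\sqrt{1+r^2/n},\qquad h_+=\sqrt{1+r^2/n_+},$$
$$\nu_i=m_i/h_i,\qquad \rho=1/h,\qquad \tau=h_+/h\in(0,1),\qquad \sigma=\sqrt{1-\tau^2}.$$
The vectors $\nu_i$ are independent $\mathcal N(0,I_d/d)$.

**Optimizers.** Let $L$ be the average cross-entropy loss. For a norm $\psi$, a momentum $\beta\in[0,1)$, a deterministic $W_0$ and $M_0=0$, consider
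$$M_{t+1}=\beta M_t-(1-\beta)\nabla L(W_t),\qquad \Delta_t\in\arg\max_{\psi(\Delta)\le1}\langle M_{t+1},\Delta\rangle,\qquad W_{t+1}=W_t+\eta_t\Delta_t. \tag{1}$$
We call this method Row when $\psi$ is the row norm, and Muon when $\psi$ is the operator norm. Thus Muon means the exact-SVD version and includes spectral descent. GD is ordinary gradient descent with a constant step at most the inverse smoothness constant of $L$.

**Assumption 2.3 (Learning rate).** In (1), the steps $\eta_t>0$ are deterministic, $\eta_t\to0$, and $S_t:=\sum_{u<t}\eta_u\to\infty$.

A *limit point* of an optimizer is an accumulation point of $W_t/S_t$.

**Population-error exponents.** Let $\operatorname{Acc}(W)$ be the probability, over the test example, that the true class has the strictly largest score. Put
$$\mathsf F_d(W)=-\frac{2r_{\rm te}^2}{d}\log\bigl(1-\operatorname{Acc}(W)\bigr).$$
We write $\mathsf F(\mathrm{opt})\ge a$ if, for every $\delta>0$,
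$$\lim_{d\to\infty}\limsup_{t\to\infty}\mathbb P\bigl(\mathsf F_d(W_t^{\rm opt})<a-\delta\bigr)=0.$$
Upper bounds and equalities are defined in the same way. A larger exponent means exponentially smaller error.

## 3 Main Results

Assumptions 2.1–2.3 are in force throughout.

### 3.1 Comparison with Gradient Descent

**Theorem 3.1 (Accuracy ordering).** With probability tending to one, for every $\beta\in[0,1)$,
$$\limsup_{t\to\infty}\operatorname{Acc}(W_t^{\rm Row})<\lim_{t\to\infty}\operatorname{Acc}(W_t^{\rm GD}).$$

**Proof idea.** Each row of the update has norm at most one. If its time average converges to a unit vector, the update must be close to that vector most of the time. Such a row can be treated as fixed, and the remaining rows then maximize the margin of the constraints that touch them. Repeating this step determines all head rows and then the tail rows.

**Proposition 3.2 (Limiting classifier geometry).** There is a unit vector $b$, a nonnegative combination of head examples with $\max_i|\langle b,m_i\rangle|=o_{\mathbb P}(1)$, such that the following hold uniformly over rows and limit points.

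1. Every row of a Row limit point satisfies $\|w_i\|=1+o_{\mathbb P}(1)$ and $\langle w_i,m_i\rangle=h_++o_{\mathbb P}(1)$. Every tail row satisfies
$$w_j=\tau\nu_j-\sigma b+o_{\mathbb P}(1).$$
2. The GD limit, scaled to unit margin, has rows $w_i=\nu_i/h_i+o_{\mathbb P}(1)$.

**Underlying mechanism.** The empirical mean of a rare class retains its sampling noise, so its norm $h$ exceeds $h_+$. A tail row needs only the component $\tau\nu_j$ to match the training margin of the head. It can raise the margins of head examples against it by pointing away from them. This gain vanishes as $d\to\infty$, but at fixed $d$ the loss eventually values it above any increase in the row's own, larger margin. The row therefore spends its remaining norm on $-b$. After rescaling, GD has the same component $\tau\nu_j$ and nothing else.

**Corollary 3.3 (Population-error exponents).**
$$\mathsf F(\mathrm{Row})=\frac{\rho^2}{2}\,\tau^2,\qquad \mathsf F(\mathrm{GD})=\frac{\rho^2}{2}\cdot\frac{2\tau^2}{1+\tau^2}.$$

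### 3.2 Comparison with the Optimal Linear Classifier

Neither equal row norms nor the row-norm margin forces this loss of accuracy.

**Proposition 3.4 (Optimal exponent).** Every linear classifier computed from the training data has $\mathsf F_d\le\rho^2/2+o_{\mathbb P}(1)$. Equality holds for each of the following:

1. the GD limit with each row rescaled to unit length;
2. the first Row iterate from $W_0=0$, provided $\sum_in_i^2=o(k^2)$;
3. some exact row-norm maximum-margin classifier, provided the profile is a step profile.

The first construction is the post-training normalization of Kang et al. (2020). The second shows that Row can be optimal after one step and then lose a factor $\tau^2$ in the exponent by training further. The third shows that Theorem 3.1 cannot follow from margin convergence alone.

## 4 Comparison with Muon

Assume $\alpha>0$. Let $s_\alpha$ be the limit of $\|G\|_*/k$, where $G$ is $k\times d$ with independent $\mathcal N(0,1/d)$ entries and $\|\cdot\|_*$ is the nuclear norm. Put $\kappa_\alpha=s_\alpha\sqrt{\max\{1,\alpha\}}<1$. These are the Marchenko–Pastur constants of Kim et al. (2026), and $s_1=\kappa_1=8/(3\pi)$.

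**Theorem 4.1 (Loss and reversal of the advantage over Muon).**

1. For every profile, $\mathsf F(\mathrm{Muon})\ge\frac{\rho^2}{2}\min\{\tau,s_\alpha\}^2$. If $\tau\ge s_\alpha$, then also $\mathsf F(\mathrm{Muon})\le\frac{\rho^2}{2}\kappa_\alpha^2$.
2. For averaged training data with a step profile and $H^2\log N=o(d)$, and for every $\tau$,
$$\frac{\rho^2}{2}s_\alpha^2\le\mathsf F(\mathrm{Muon})\le\frac{\rho^2}{2}\kappa_\alpha^2 .$$
In particular, Muon has a strictly larger exponent than Row when $\tau<s_\alpha$.
3. If $\rho(1+\sqrt\alpha)<1$, there is a step profile satisfying Assumption 2.2, with $n_+=\infty$, such that on raw training data
$$\mathsf F(\mathrm{Muon})=\mathsf F(\mathrm{GD})>\mathsf F(\mathrm{Row}).$$

**Implication.** For $\alpha\le1$, part 1 shows that Row has a strictly larger exponent than Muon if and only if $\tau>\kappa_\alpha$. When $\alpha=1$ and $n_+=\infty$, this requires more than about $2.58\,r^2$ examples in every class. For $\alpha=r=n=1$ and $n_+=\infty$, the exponents are as follows.

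| Optimal | Muon, as in part 2 | GD | Row |
|---|---|---|---|
| $1/4$ | $16/(9\pi^2)\approx0.180$ | $1/6$ | $1/8$ |

## 5 Conclusion

**Implications.** When all classes are equally hard to fit, the row-norm margin determines every row to leading order. With rare classes it leaves their rows free, and the optimizer uses that freedom in a way that harms generalization. This produces a cone of rare-class rows from frozen isotropic features and full-batch training.

**Limitations and outlook.** The model is linear, and training time tends to infinity before the dimension. All the errors vanish, so the comparisons concern their exponential rates. The head must have $o(d/\log N)$ classes, which excludes a full Zipf law with $k$ proportional to $d$. For $\alpha>1$ we do not decide the comparison with Muon when $s_\alpha<\tau\le\kappa_\alpha$. The strict reversal on raw data uses very large head classes, and we have not proved it for bounded head counts. We do not treat Adam or mini-batches, and we report no experiments.

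## Overview of the Appendix

Appendix A contains the dynamical argument, and Appendix B contains the Gaussian estimates. Appendix C analyzes Row. Appendix D analyzes GD and completes the proofs for Section 3. Appendix E proves Theorem 4.1.

## A Margin Growth on a Subset of Constraints

For $\omega_t\ge0$, write $\operatorname{avg}(\omega)=\limsup_tS_t^{-1}\sum_{u<t}\eta_u\omega_u$. The next lemma localizes the usual margin argument for steepest descent.

**Lemma A.1.** Run (1) on a fixed separable dataset, and let $\mathcal Q$ be a nonempty set of constraints. Suppose that for each $t$ there is $\Delta_t'$ with $\psi(\Delta_t')\le1$ whose margins equal those of $\Delta_t$ outside $\mathcal Q$ and are at least $\ell-\omega_t$ on $\mathcal Q$. Then every limit point has margin at least $\ell-\operatorname{avg}(\omega)$ on $\mathcal Q$.

*Proof.* In this proof $o(1)$ refers to $t\to\infty$. With $\mathbb S$ the softmax map,
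$$\langle M_{t+1},\Delta\rangle=\frac1N\sum_{x,c}P_t(x,c)\operatorname{mar}_{x,c}(\Delta),\qquad P_t(x,c)=(1-\beta)\sum_{u=0}^t\beta^u\,\mathbb S_c(W_{t-u}x).$$
The map $W\mapsto\log\mathbb S_c(Wx)$ is Lipschitz and $\eta_t\to0$. So the ratio $\mathbb S_c(W_{t-u}x)/\mathbb S_c(W_tx)$ tends to one for each fixed $u$, and it is at most $C\beta^{-u/2}$ when $\beta>0$. By dominated convergence, $P_t(x,c)=(1+o(1))\mathbb S_c(Wx)$ for all $W$ on the segment $[W_t,W_{t+1}]$.

Let $\gamma>0$ be the maximum margin on the unit ball of $\psi$. Optimality of $\Delta_t$ gives
$$L(W_{t+1})\le L(W_t)-\frac{\eta_t}{N}(\gamma-o(1))\sum_{x,c}P_t(x,c).$$
Thus the loss eventually decreases, and $\sum_{x,c}P_t(x,c)\to0$ along a subsequence. Hence $L(W_t)\to0$, and therefore $P_t(x,c)=(1+o(1))e^{-\operatorname{mar}_{x,c}(W_t)}$.

Now compare $\Delta_t$ with $\Delta_t'$. The terms outside $\mathcal Q$ cancel exactly, so the $P_t$-weighted mean margin of $\Delta_t$ on $\mathcal Q$ is at least $\ell-\omega_t$. For $Z_t=\sum_{\mathcal Q}e^{-\operatorname{mar}_{x,c}(W_t)}$ this yields
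$$\log Z_t-\log Z_{t+1}\ge\eta_t(\ell-\omega_t-o(1)).$$
Sum over $t$, and use that every margin of $W_t$ on $\mathcal Q$ is at least $-\log Z_t$. ∎

Taking $\mathcal Q$ to be all constraints recovers the known fact that limit points maximize the margin on the unit ball.

This also covers GD. By smooth convex optimization, $L(W_t)\to0$, so $\nabla L(W_t)\to0$ and $\|W_t\|_{\rm F}\to\infty$. Thus GD with step $\eta$ is (1) with the Frobenius norm, $\beta=0$ and steps $\eta\|\nabla L(W_t)\|_{\rm F}$, which tend to zero and have infinite sum. It converges in direction to the unique minimizer of $\|W\|_{\rm F}$ subject to unit margins.

**Lemma A.2.** Let $W^*$ be a contraction that is isometric on a subspace $V$, and let $P_V$ be the orthogonal projector onto $V$. For every contraction $\Delta$ there is a contraction $\Delta'$ that agrees with $\Delta$ on $V$ and satisfies
$$\|\Delta'-W^*\|_{\rm op}\le3\omega,\qquad \omega:=\|(\Delta-W^*)P_V\|_{\rm op}.$$

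*Proof.* Let $R$ project onto $\Delta(V)$, and set $\Delta'=\Delta P_V+(I-R)W^*(I-P_V)$. The two terms act on orthogonal subspaces and have orthogonal ranges, so $\Delta'$ is a contraction.

Since $W^*$ is a contraction isometric on $V$, any $g\in W^*(V^\perp)$ is orthogonal to $W^*(V)$. If $\omega\le1/2$ and $v\in V$, then
$$|\langle g,\Delta v\rangle|\le\omega\|g\|\|v\|\le2\omega\|g\|\|\Delta v\|.$$
Hence $\|Rg\|\le2\omega\|g\|$, which is also trivially true for $\omega>1/2$. Finally, $\Delta'-W^*=(\Delta-W^*)P_V-RW^*(I-P_V)$. ∎

## B Gaussian Estimates

From now on $o(1)$ refers to $d\to\infty$ and is uniform over classes, examples and limit points. We use the following bound (Vershynin, 2012, Corollary 5.35). A $d\times m$ matrix with independent $\mathcal N(0,1/d)$ entries has all singular values within $\sqrt{m/d}+u$ of one, except with probability $2e^{-du^2/2}$.

### B.1 A Common Event

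Set $\varepsilon=C\sqrt{\log N/d}$ for a large constant $C$. Then $\varepsilon\sqrt H\to0$.

Let $A$ be the matrix with columns $\mu_i$ and $z_{i,s}$. Each example has the form $x=Ax^\circ$, where $x^\circ$ is its nonnegative coefficient vector. A *positive combination* is a formal sum $p=\sum a_xx$ with $a_x\ge0$. Its support is $\{x:a_x>0\}$. We write $p^\circ=\sum a_xx^\circ$ and $B_i(p)=\sum_{y(x)=i}a_x$.

**Lemma B.1.** With probability tending to one, the following hold.

- **(G1)** $|\langle x,x'\rangle-\langle x^\circ,x'^\circ\rangle|\le\varepsilon$ for all examples. In particular, $\langle\nu_i,x\rangle=h_i\mathbf 1\{y(x)=i\}+O(\varepsilon)$ and $\langle\nu_i,\nu_c\rangle=\mathbf 1\{i=c\}+O(\varepsilon)$.
- **(G2)** Uniformly over positive combinations $p,q$ that involve $o(d)$ tail classes,
$$\langle p,q\rangle=\langle p^\circ,q^\circ\rangle+o(1)\|p^\circ\|\|q^\circ\|.$$
- **(G3)** The matrix of tail examples has bounded operator norm. If $\alpha>0$, then for each fixed $\Lambda$ there is $c_\Lambda>0$ such that every tail example $x$ has $\langle\nu_c,x\rangle\ge2h\Lambda/\sqrt d$ for at least $c_\Lambda d$ tail classes $c\ne y(x)$.

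*Proof.* (G1) follows from Bernstein's inequality and a union bound. (G3) follows from the singular value bound and from a binomial tail bound conditional on $x$.

For (G2), fix a small $\delta>0$. Consider column sets $I$ consisting of at most $2H$ head columns and the columns of at most $\delta d$ tail classes. Their number is at most $\exp(O(H\log N)+O(\delta\log(1/\delta))d)$. A union bound gives, for all of them,
$$\|A_I^\top A_I-\mathrm{Id}\|_{\rm op}\le C\sqrt{\delta\log(1/\delta)}+o(1).$$

As in Candès et al. (2006), split the head coordinates of $p^\circ$ into blocks of size $H$ in decreasing order. Attach the tail coordinates to the first block. The head coordinates sum to $(1+r)\sum_{i\le H}B_i(p)\le(1+r)\sqrt H\|p^\circ\|$. So the Euclidean norms of the blocks sum to at most $(2+r)\|p^\circ\|$. Split $q^\circ$ in the same way, and apply the displayed bound to each pair of blocks. Then let $\delta\to0$ slowly. ∎

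We work on this event. For $p,q$ as in (G2),
$$\|p\|^2\ge(1-o(1))\sum_iB_i(p)^2,\qquad \langle p,q\rangle\ge-o(1)\|p\|\|q\|. \tag{2}$$
If $p$ and $q$ have no class in common, then
$$\langle p,q\rangle=o(1)\|p\|\|q\|,\qquad \|p-q\|^2=(1+o(1))(\|p\|^2+\|q\|^2). \tag{3}$$
If $\|p\|=O(1)$ and $y(x)=i$, then
$$B_i(p)-o(1)\le\langle p,x\rangle\le(1+r^2)B_i(p)+o(1). \tag{4}$$

Call a bounded positive combination $q$ of head examples *diffuse* if $\langle q,x\rangle=o(1)$ for every example $x$. By (4), it suffices to check $\langle q,x\rangle\le o(1)$ on the support of $q$. By (2), a diffuse $q$ has inner product $o(1)$ with every bounded positive combination from a single class.

### B.2 From Geometry to Population Error

For $W$ with distinct rows, let $u_{ic}=(w_i-w_c)/\|w_i-w_c\|$, and define
$$E(W)=\min_{i\ne c}\langle u_{ic},\mu_i\rangle_+^2,\qquad \widehat E(W)=\min_{i\ne c}\langle u_{ic},m_i/h_i^2\rangle_+^2 .$$
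Set both to zero if two rows coincide.

**Lemma B.2.** Uniformly in $W$, $\mathsf F_d(W)=E(W)+o_{\mathbb P}(1)$. If $W$ is a function of the training data, then $E(W)=\widehat E(W)+o_{\mathbb P}(1)$, with bounds that do not depend on the function.

*Proof.* Class $c$ beats the true class $i$ with probability $\overline\Phi(\sqrt d\langle u_{ic},\mu_i\rangle/r_{\rm te})$, where $\overline\Phi$ is the Gaussian tail. So the error lies between $\min_i\pi_i$ and $k$ times $\overline\Phi(\sqrt{dE(W)}/r_{\rm te})$. Taking logarithms proves the first claim.

The vectors $\mu_i-m_i/h_i^2$ are centered Gaussian, have covariance at most $I_d/d$, and are independent of the training data. A union bound over the $O(d^2)$ directions $u_{ic}$ proves the second. ∎

Apply the lemma to each $W_t$. Since $\widehat E$ is scale invariant and continuous at matrices with distinct rows, Fatou's lemma shows that a bound on $\widehat E$ over all limit points gives the same bound on $\mathsf F(\mathrm{opt})$.

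## C The Classifier Selected by Row Normalization

### C.1 The Head Rows

We construct unit vectors $u_i$ and levels $\ell_i$ for the head classes in stages. Only constraints between two head rows are used.

At a given stage some head rows are fixed, initially none. Let $\ell$ be the maximum, over the free head rows in the unit ball, of the least margin among constraints that touch a free row. By the minimax theorem, there is a probability vector $\theta$ on those constraints such that $\ell$ is also the maximum of the $\theta$-averaged margin.

This average is affine in the free rows. The coefficient of row $i$ is a positive combination from class $i$ minus a positive combination from other head classes. By (2) and (3), it is nonzero whenever the support of $\theta$ touches $i$. Fix each such free row at its normalized coefficient $u_i$, and set $\ell_i=\ell$. This has the following consequence.

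**(P)** Any choice of the free rows that attains $\ell$ agrees with $u_i$ on the newly fixed rows, and has margin exactly $\ell$ on the support of $\theta$.

Each stage fixes at least one row. A maximizer at one stage is admissible at the next, so the levels do not decrease. A constraint between rows $i$ and $c$ is present when the later of the two is fixed. Its margin under $U=(u_i)$ is therefore at least $\max\{\ell_i,\ell_c\}$, and $U$ is a maximizer at every stage.

Write $T(x)=\langle u_{y(x)},x\rangle$ for head examples. By (P) and (3), $u_i=p_i-q_i$ for bounded positive combinations with these properties:

- each $x$ in the support of $p_i$ lies in class $i$, and $T(x)-\langle u_c,x\rangle=\ell_i$ for some head class $c\ne i$;
- each $x$ in the support of $q_i$ lies in another head class, and $T(x)-\langle u_i,x\rangle=\ell_i$.

**Lemma C.1.** We have $\ell_i=h_++o(1)$, $T(x)=h_++o(1)$ and $u_1=\nu_1+o(1)$. Each $q_i$ is diffuse. Moreover, $\langle u_i,x\rangle=o(1)$ when $y(x)\ne i$, and $\langle u_i,u_c\rangle\ge-o(1)$.

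*Proof.* The rows $\nu_i/\|\nu_i\|$ show that the first level, and hence every level, is at least $h_+-o(1)$.

Choose $K\to\infty$ so slowly that $h_K\to h_+$. Let $\bar u$ and $\bar m$ be the averages of $u_i$ and $m_i$ over $i\le K$. By (G1), $\|\bar m\|=o(1)$. For $i\le K$, averaging constraints gives $\langle u_i-\bar u,\nu_i\rangle\ge1-o(1)$. Therefore
$$1-o(1)\le\frac1K\sum_{i\le K}\|u_i-\bar u\|^2=1-\|\bar u\|^2 .$$
Thus $\bar u=o(1)$, and $u_i=\nu_i+o(1)$ for $i\le K$.

Averaging the constraints of any head example over the competitors $c\le K$ now gives $T(x)\ge h_+-o(1)$. Averaging the constraints against any head row $c$ over the classes $i\le K$ gives
$$\ell_c\le h_+-\langle u_c,\bar m\rangle+o(1)=h_++o(1).$$

On the support of $q_i$ we have $\langle q_i,x\rangle=\langle p_i,x\rangle-T(x)+\ell_i\le o(1)$. So $q_i$ is diffuse, and $\langle u_i,x\rangle=o(1)$ outside class $i$. It follows that $T(x)=h_++o(1)$ on the support of $p_i$.

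On all of class $i$ we have $T(x)=\langle p_i^\circ,x^\circ\rangle+o(1)$, so $p_i\ne0$. For raw data this inner product equals $B_i(p_i)+r^2a_x$, and for averaged data it is constant on the class. In both cases it is maximized on the support of $p_i$. Hence $T(x)\le h_++o(1)$ throughout.

Finally, $\langle u_i,u_c\rangle=\langle q_i,q_c\rangle+o(1)\ge-o(1)$ for $i\ne c$. ∎

### C.2 The Common Direction

For $0\le\lambda\le2$, define
$$f(v)=\min_{x\text{ in the head}}\bigl(T(x)-\langle v,x\rangle\bigr),\qquad \Psi(\lambda)=\max_{\|v\|\le\lambda}f(v).$$
Thus $f(v)$ is the least margin of a head example against a new row $v$.

**Lemma C.2.**

1. $\Psi(\lambda)=h_++o(1)$.
2. $\Psi(\lambda')-\Psi(\lambda)\ge(\lambda'-\lambda)/(2\sqrt H)$ for $\lambda'>\lambda$.
3. For fixed $\lambda>0$, the unique maximizer is $-\lambda b_\lambda$, where $b_\lambda$ is a diffuse unit vector. Every $v$ with $f(v)\ge\Psi(\lambda)$ satisfies $-\langle v,b_\lambda\rangle\ge\lambda$.

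*Proof.* We have $f(0)=h_++o(1)$ and $f(v)\le h_+-\langle v,\bar m\rangle+o(1)$, which proves part 1.

By the minimax theorem,
$$\Psi(\lambda)=\min_\theta\Bigl(\sum_x\theta_xT(x)+\lambda\Bigl\|\sum_x\theta_xx\Bigr\|\Bigr),$$
where $\theta$ ranges over probability vectors on the head examples. By (2), the norm is at least $1/(2\sqrt H)$. This proves part 2.

Take a minimizing $\theta$, and let $b_\lambda$ be $\sum\theta_xx$ normalized. Averaging $T(x)-\langle v,x\rangle\ge\Psi(\lambda)$ with weights $\theta$ gives $-\langle v,b_\lambda\rangle\ge\lambda$. This also identifies the maximizer. On the support of $\theta$ we have $\lambda\langle b_\lambda,x\rangle=\Psi(\lambda)-T(x)=o(1)$, so $b_\lambda$ is diffuse. ∎

Since $\varepsilon\sqrt H\to0$, part 2 says that any fixed increase of $\lambda$ absorbs an error of size $O(\varepsilon)$.

Let $\sigma_0^2=\limsup_d\max_{i\le H}(1-h_+^2/h_i^2)$. Head classes have at least $n+1$ examples, so $0\le\sigma_0<\sigma$. For a step profile, $\sigma_0=0$.

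**Lemma C.3.** Fix $\lambda'>\lambda>\sigma_0$ and $a>\tau$ with $a^2+\lambda'^2<1$. Extend $U$ by the tail rows $u_j=a\nu_j-\lambda'b_{\lambda'}$. For large $d$ these rows lie in the unit ball, every constraint touching a tail row has margin at least $\Psi(\lambda)$, and $\Psi(\lambda)\ge\max_i\ell_i$.

*Proof.* The squared norms are $a^2+\lambda'^2+o(1)$. Head examples have margin at least $\Psi(\lambda')-O(\varepsilon)\ge\Psi(\lambda)$ against tail rows. Tail examples have margin $ah+o(1)$ against every other row, and $ah>h_+$.

For the last claim, write a head row as $u_i=a_i\nu_i+v_i$ with $v_i\perp\nu_i$. Lemma C.1 gives $a_i=h_+/h_i+o(1)$, so $\|v_i\|\le\sigma_0+o(1)$. Fix $0<\delta<(\lambda-\sigma_0)/2$, and put $v=v_i-\delta\nu_i$.

On head classes other than $i$, (G1) gives $T(x)-\langle v,x\rangle\ge\ell_i-O(\varepsilon)$. On class $i$ this quantity is $(a_i+\delta)h_i+O(\varepsilon)\ge\ell_i$. Hence
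$$\ell_i\le\Psi(\sigma_0+2\delta)+O(\varepsilon)\le\Psi(\lambda).\qquad∎$$

### C.3 Proof of Proposition 3.2, Part 1

Fix $\lambda\in(\sigma_0,\sigma)$ and extend $U$ as in Lemma C.3. We show by induction over the stages that $w_{i,t}/S_t\to u_i$ for every head row.

Suppose this holds for the set $J$ of rows fixed so far. For $i\in J$, row $i$ of the update satisfies
$$\|\Delta_{t,i}-u_i\|^2\le2-2\langle\Delta_{t,i},u_i\rangle,$$
and the right side has time average zero. Thus $\omega_t=\sum_{i\in J}\|\Delta_{t,i}-u_i\|$ has $\operatorname{avg}(\omega)=0$.

Let $\mathcal Q$ be all constraints of the full dataset that touch a row outside $J$. Let $\Delta_t'$ agree with $\Delta_t$ on $J$ and with $U$ elsewhere. Its margins on $\mathcal Q$ are at least $\ell-C\omega_t$, where $\ell$ is the level of the current stage. By Lemma A.1, every limit point has margin at least $\ell$ on $\mathcal Q$. Property (P) completes the induction step.

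Apply the same argument once more, with $J$ equal to the whole head. Every limit point $W$ then has margin at least $\Psi(\lambda)$ on all constraints that touch a tail row. This holds for each fixed $\lambda\in(\sigma_0,\sigma)$ once $d$ is large.

Write a tail row as $w_j=a_j\nu_j+v_j$ with $v_j\perp\nu_j$. The constraints of class $j$ against row 1 give $a_j\ge\tau-o(1)$. The constraints of head examples against row $j$, used with some $\lambda'\in(\lambda,\sigma)$, give
$$f(v_j)\ge\Psi(\lambda')-O(\varepsilon)\ge\Psi(\lambda).$$
Hence $-\langle v_j,b_\lambda\rangle\ge\lambda$. Since $\|w_j\|\le1$,
$$\|w_j-(\tau\nu_j-\sigma b_\lambda)\|^2\le2-2\tau^2-2\sigma\lambda+o(1)=2\sigma(\sigma-\lambda)+o(1).$$

Put $b=b_\sigma$. Lemma C.2, applied to $v=-\sigma b$, gives $\langle b,b_\lambda\rangle\ge\lambda/\sigma$. Letting $\lambda\uparrow\sigma$ after $d\to\infty$ proves the formula for the tail rows. The remaining claims follow from Lemma C.1 and the diffuseness of $b$. ∎

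## D Gradient Descent and the Accuracy Ordering

### D.1 Proof of Proposition 3.2, Part 2

Let $W$ minimize $\|W\|_{\rm F}$ subject to unit margins, and let $W^*$ have rows $w_i^*=\nu_i/h_i$.

*Step 1: an average estimate.* The rows of $W$ sum to zero, because centering preserves margins. Summing the constraints of an example gives $\langle w_{y(x)},x\rangle\ge1-1/k$. Thus
$$\vartheta(x):=\langle w_{y(x)},x\rangle-1\ge\max\Bigl\{-\frac1k,\ \max_{c\ne y(x)}\langle w_c,x\rangle\Bigr\}.$$
It also follows that $\langle W,W^*\rangle\ge(1-1/k)\sum_ih_i^{-2}$. By (G1), $(1+C\varepsilon)W^*$ is feasible and $\|W^*\|_{\rm F}^2=(1+O(\varepsilon))\sum_ih_i^{-2}$. Expanding the square gives
$$\|W-W^*\|_{\rm F}^2=O(\varepsilon k+1)=o(d).$$

*Step 2: if $\|v\|\le3$, only $o(d)$ tail examples satisfy $\langle v,x\rangle\ge\vartheta(x)$.* This is trivial if $\alpha=0$. Otherwise fix $\Lambda$. By (G3), a tail example with $\vartheta(x)<\Lambda/\sqrt d$ has $\|(W-W^*)x\|^2\ge c_\Lambda\Lambda^2$. These squared norms sum to $O(\|W-W^*\|_{\rm F}^2)$, so there are $o(d)$ such examples. Also by (G3), only $O(d/\Lambda^2)$ tail examples have $\langle v,x\rangle\ge\Lambda/\sqrt d$. Let $\Lambda\to\infty$ slowly.

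*Step 3: the contribution of other classes is small.* Suppose $v=p-q$ and $\|v\|\le3$. Here $p$ is a positive combination from one class, and $q$ is a positive combination of examples from other classes that satisfy $\langle v,x\rangle\ge\vartheta(x)$. We claim $q=o(1)$.

By Step 2, (2) and (3) apply, so $p$ and $q$ are bounded. Moreover,
$$\langle v,q\rangle\ge-\frac1k\sum_iB_i(q)\ge-\frac{2\|q\|}{\sqrt k}.$$
Hence $\|q\|^2=\langle p,q\rangle-\langle v,q\rangle\le o(1)$.

The KKT conditions give such a representation $w_i=p_i-q_i$ for every row, supported on tight constraints. So every row of norm at most 3 satisfies $w_i=p_i+o(1)$ and has score $o(1)$ on examples of other classes.

*Step 4: all rows have norm at most 3.* Let $J$ be the set of longer rows, and suppose it is nonempty. Multiply the rows outside $J$ by $k/(k-1)$. For examples of those classes, the new values $\vartheta'(x)$ are at least $\max\{0,\vartheta(x)\}$. Replace each row $i\in J$ by the projection of $2w_i^*$ onto
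$$\{v:\ \langle v,x\rangle\le\vartheta'(x)\text{ whenever }y(x)\notin J\}.$$
This polyhedron contains zero, so the projection has norm at most $2+o(1)$. By Step 3 it equals $2w_i^*+o(1)$.

The new matrix is feasible. For classes outside $J$ this holds by construction, and classes in $J$ have margin $2+o(1)$. Its squared norm exceeds $\|W\|_{\rm F}^2$ by at most $2+o(1)-(5-o(1))|J|<0$. This contradicts optimality.

*Step 5: identification of the rows.* All incorrect scores are now $o(1)$, so $\langle w_i,x\rangle=1+o(1)$ on the support of $p_i$. With $B=B_i(p_i)$, this gives $\|w_i\|^2=B+o(1)$. Also $\langle p_i,\nu_i\rangle=Bh_i+o(1)$, so $B^2h_i^2\le B+o(1)$. Hence $\|w_i\|^2\le h_i^{-2}+o(1)$. Together with $\langle w_i,m_i\rangle\ge1-1/k$, this gives $w_i=w_i^*+o(1)$. ∎

### D.2 Proofs of Corollary 3.3 and Theorem 3.1

For GD, the pair $(i,c)$ contributes $h_i^{-4}/(h_i^{-2}+h_c^{-2})+o(1)$ to $\widehat E$. This is smallest when $i$ is in the tail and $c=1$, where it equals $\rho^2\tau^2/(1+\tau^2)+o(1)$.

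For a Row limit point, $\langle w_i-w_c,m_i\rangle=h_++o(1)$ for all pairs. All inner products of rows are at least $-o(1)$. For two head rows this is Lemma C.1. For two tail rows the inner product is $\sigma^2+o(1)$. For a tail row and a head row $c$ it is $\sigma\langle b,q_c\rangle+o(1)\ge-o(1)$. Thus $\|w_i-w_c\|^2\le2+o(1)$, and
$$\widehat E\ge\frac{\rho^4h_+^2}{2}-o(1)=\frac{\rho^2\tau^2}{2}-o(1).$$
A tail class against class 1 attains this value, because $u_1=\nu_1+o(1)$. Lemma B.2 now proves Corollary 3.3.

For Theorem 3.1, apply Lemma B.2 to the GD limit and to the matrix with rows $u_i$ and $\tau\nu_j-\sigma b$. Both are functions of the training data. Every Row limit point, for every $\beta$, is within $o(1)$ of the second matrix in each row, and its row differences are bounded away from zero. So $\mathsf F_d=\rho^2\tau^2/2+o_{\mathbb P}(1)$ uniformly over these limit points. This is strictly below the GD value. Accuracy is scale invariant and continuous at matrices with distinct rows, which gives the ordering. ∎

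### D.3 Proof of Proposition 3.4

For two tail classes $j,c$ and any $W$ with distinct rows,
$$\langle u_{jc},m_j\rangle+\langle u_{cj},m_c\rangle\le\|m_j-m_c\|=\sqrt2h+o(1).$$
So $\widehat E(W)\le\rho^2/2+o(1)$. By (G1), equality holds if every row is $\nu_i+o(1)$. It remains to check this in the three cases.

Case 1 follows from Proposition 3.2.

In case 2, row $i$ of $-\nabla L(0)$ is proportional to $n_im_i-k^{-1}\sum_cn_cm_c$. The second term has expected squared norm at most $h^2k^{-2}\sum_cn_c^2\to0$.

In case 3, $\sigma_0=0$. Apply Lemma C.3 with $\lambda'$ small and $a=1-\lambda'$. The resulting matrix attains the first-stage level, which is an upper bound on the row-norm margin of the full dataset. It is therefore an exact maximizer. Its rows are within $2\lambda'+o(1)$ of the $\nu_i$. Let $\lambda'\to0$ slowly. ∎

## E Proofs for Muon

### E.1 A Comparison Classifier and an Upper Bound

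Let $V$ be the span of the head means $m_i$. Put $k'=k-H$, and let $G$ be the $k'\times d$ matrix with the tail rows $\nu_j$.

**Lemma E.1.** With probability tending to one, there is a contraction $W^*$ with these properties.

1. Its head rows are an orthonormal basis of $V$, and its tail rows are orthogonal to $V$.
2. For head classes, $\|w_i^*-\nu_i\|^2=O(H/d)$ and $\langle w_i^*,\nu_c\rangle=\mathbf 1\{i=c\}+O(\varepsilon+H/d)$.
3. Its margins are at least $h_+-o(1)$ on head examples and at least $hs_\alpha-o(1)$ on tail examples.

*Proof.* For the head rows, take the polar factor of the matrix with rows $\nu_i$, $i\le H$. That matrix has singular values $1+O(\sqrt{H/d})$ and Gram matrix $I+D$, where $D$ has entries $O(\varepsilon)$. Property 2 follows from $(I+D)^{1/2}=I+D/2+O(\|D\|_{\rm op}^2)$.

For the tail rows, take $Q(I-P_V)$, where $Q$ is the polar factor of $G$. The matrix $QG^\top=(GG^\top)^{1/2}$ has bounded norm, and its law is invariant under orthogonal conjugation. Concentration on the sphere and polarization show that its entries are those of $s_\alpha I$ up to a uniform $o(1)$.

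By independence and $H=o(d)$, we have $\|P_V\nu_j\|=o(1)$ for all tail classes. The residuals $x-m_{y(x)}$ are independent of all empirical means, so they change the scores by $O(\varepsilon)$. These estimates give property 3. ∎

**Lemma E.2.** If a contraction $W$ has margin at least $hs_\alpha-o(1)$ on the tail examples, then $\widehat E(W)\le\rho^2\kappa_\alpha^2/2+o(1)$.

*Proof.* Let $Y$ be the centered tail block of $W$, which is a contraction. Over ordered pairs of tail classes, the mean of $\langle w_j-w_c,\nu_j\rangle$ is
$$\frac{\langle Y,G\rangle}{k'-1}\le\frac{\|G\|_*}{k'-1}=s_\alpha+o(1).$$
Each term is at least $s_\alpha-o(1)$. So all but a vanishing fraction of the terms are $s_\alpha+o(1)$, and $\langle Y,G\rangle=\|G\|_*-o(d)$.

Von Neumann's trace inequality gives $\sum_l\sigma_l(G)(1-\sigma_l(Y))=o(d)$, where $\sigma_l$ denotes the $l$-th singular value. The limiting law of the $\min\{k',d\}$ singular values of $G$ has no atom at zero. Hence $\|Y\|_{\rm F}^2\ge\min\{k',d\}-o(d)$.

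The quantities $\|w_j-w_c\|^2$ are bounded and have mean $2\|Y\|_{\rm F}^2/(k'-1)$. So some pair satisfies both $\langle w_j-w_c,\nu_j\rangle=s_\alpha+o(1)$ and $\|w_j-w_c\|^2\ge2\min\{1,1/\alpha\}-o(1)$. This pair gives the bound. ∎

### E.2 Proof of Theorem 4.1, Parts 1 and 2

By Lemmas A.1 and E.1, every limit point is a contraction with margin at least $h\min\{\tau,s_\alpha\}-o(1)$. Its row differences have norm at most $\sqrt2$, and $h_i^{-2}\ge\rho^2$. This proves the lower bound in part 1. Lemma E.2 proves the upper bound.

For part 2 we may assume $\tau<s_\alpha$. Now $H\varepsilon\to0$ and $H/d=O(\varepsilon)$. The head examples are the vectors $h_1\nu_i\in V$, so $W^*$ has margin at least $h_1(1-O(\varepsilon))$. So does every limit point $W$.

Average the constraints of a head class $i$ over the tail competitors. Their mean score on $\nu_i$ is $O(d^{-1/2})$, so $\langle w_i,\nu_i\rangle\ge1-O(\varepsilon)$. Hence $\|w_i\|\ge1-O(\varepsilon)$ and $\|w_i-w_i^*\|^2=O(\varepsilon)$. It follows that $\langle w_i,w_i^*\rangle\ge1-O(\varepsilon)$.

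Put $\omega_t=\|(\Delta_t-W^*)P_V\|_{\rm F}$. Then
$$\omega_t^2\le2\sum_{i\le H}\bigl(1-\langle\Delta_{t,i},w_i^*\rangle\bigr),\qquad\text{so}\qquad \operatorname{avg}(\omega)=O(\sqrt{H\varepsilon})=o(1).$$
Lemma A.2 gives a contraction $\Delta_t'$ that has the same scores as $\Delta_t$ on head examples, and margin at least $hs_\alpha-o(1)-C\omega_t$ on tail examples. By Lemma A.1, every limit point has margin at least $hs_\alpha-o(1)$ on tail examples.

Tail classes therefore contribute at least $\rho^2s_\alpha^2/2-o(1)$ to $\widehat E$. Head classes contribute at least $1/(2h_+^2)-o(1)$, which is larger. Lemma E.2 gives the upper bound. ∎

### E.3 Proof of Theorem 4.1, Part 3

First fix an integer $H\ge2$, put $\zeta=1/H$, and give each head class $\lceil\exp(\zeta^2d/(2r^2))\rceil$ examples. We let $H$ grow at the end. Until then constants may depend on $H$, and we do not use Lemma B.1 for the head examples.

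*Step 1: the head clouds.* With probability tending to one, all examples have bounded norm, and the following hold for every head class $i$:

- **(a)** $\min_s\langle v,x_{i,s}\rangle\le\langle v,\mu_i\rangle-(\zeta-o(1))\|v\|$ for all $v$;
- **(b)** $\min_s\langle v,x_{i,s}\rangle\ge\langle v,\mu_i\rangle-(\zeta+o(1))\|v\|$ for each of $O(d)$ prescribed vectors $v$ that are independent of the head noise.

Statement (b) is a Gaussian union bound. For (a), fix a unit vector $v$ and $0<\delta<\zeta$. The expected number of $s$ with $r\langle v,z_{i,s}\rangle\le-(\zeta-\delta)$ is at least $e^{cd}$. So no such $s$ exists with probability at most $\exp(-e^{cd})$. A union bound over a $\delta$-net of the sphere proves (a).

*Step 2: a comparison classifier.* Let $a\in(0,\rho)$ solve
$$ah=1-\zeta\sqrt{1+a^2}=:\ell .$$
Let the head rows of $W^*$ be an orthonormalization of the head vectors $\mu_i$, so that $w_i^*=\mu_i+o(1)$. Let its tail rows be the vectors $a\nu_j$ projected orthogonally to their span. Since $\|G\|_{\rm op}\le1+\sqrt\alpha+o(1)$ and $\rho(1+\sqrt\alpha)<1$, the matrix $W^*$ is a contraction.

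By (b), its margins between head classes are at least $1-\sqrt2\zeta-o(1)$. All its other margins are at least $\ell-o(1)$, and $\ell>1-\sqrt2\zeta$.

*Step 3: the dynamics.* Let $W$ be a limit point, and let $D=w_i-w_c$ for two head classes. Then $\|D\|\le\sqrt2$. Margin maximization and (a) give
$$\tfrac12\langle D,\mu_i-\mu_c\rangle-\zeta\|D\|\ge1-\sqrt2\zeta-o(1).$$
Since $\zeta<1/\sqrt2$, this forces $D=D^*+o(1)$, where $D^*=w_i^*-w_c^*$.

The update differences $D_t=\Delta_{t,i}-\Delta_{t,c}$ satisfy $\|D_t-D^*\|^2\le4-2\langle D_t,D^*\rangle$, which has time average $o(1)$. Apply Lemma A.2 to the transposed matrices and the span of the differences of head coordinate vectors. It gives contractions $\Delta_t'$ with the same head-row differences as $\Delta_t$ and with $\operatorname{avg}(\|\Delta_t'-W^*\|_{\rm op})=o(1)$. By Lemma A.1, $W$ has margin at least $\ell-o(1)$ on every constraint that touches a tail row.

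*Step 4: identification of the rows.* By (a), every head class $i$ and tail class $j$ satisfy
$$\langle w_i-w_j,\mu_i\rangle-\zeta\|w_i-w_j\|\ge\ell-o(1),\qquad \langle w_j-w_i,\nu_j\rangle\ge a-o(1). \tag{5}$$
Fix $i$. The squares of $\langle w_j,\mu_i\rangle$, $\langle w_j,w_i\rangle$ and $\langle w_i,\nu_j\rangle$ have bounded sums over $j$. So all three are $o(1)$ for some $j$. For that $j$, (5) gives $\|w_j\|\ge a-o(1)$ and
$$\langle w_i,\mu_i\rangle-\zeta\sqrt{\|w_i\|^2+a^2}\ge\ell-o(1).$$
The function $y-\zeta\sqrt{y^2+a^2}$ is strictly increasing and equals $\ell$ at $y=1$. Since $\|w_i\|\le1$, it follows that $w_i=\mu_i+o(1)$.

Because $\|W\mu_i\|\le1+o(1)$, every tail row now has $\langle w_j,\mu_i\rangle=o(1)$. Then (5) gives $\|w_j\|\le a+o(1)$ and $\langle w_j,\nu_j\rangle\ge a-o(1)$ for every $j$. Hence $w_j=a\nu_j+o(1)$, and
$$\widehat E(W)=\frac{\rho^2a^2}{1+a^2}+o(1).$$

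*Step 5: a growing head.* As $H\to\infty$, $a\to\rho$. By a diagonal argument, choose $H=H(d)\le\log d$ tending to infinity so slowly that the last display still holds with probability tending to one. Then $n_+=\infty$, $\tau=\rho$, and
$$H\log N=O(d/H+H\log d)=o(d).$$
So Assumption 2.2 holds, and Lemma B.2 gives $\mathsf F(\mathrm{Muon})=\rho^2\tau^2/(1+\tau^2)$. Corollary 3.3 completes the proof. ∎
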